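# BALANCING AT NO COST: CORESETS FROM HYPERBOLIC ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a small weighted sample that stands in for a large data set. Independent sampling needs about $\varepsilon^{-2}$ points to reach relative error $\varepsilon$. Projective determinantal point processes (DPPs) never have more variance than independent sampling. On regular queries they also lower the exponent, but by an amount that vanishes as the dimension grows.

We show that another kind of repulsion escapes this limitation. Given a kernel $k$ bounded by one, we study the point process with interaction $\prod_{i<j}(1-k(x_i,x_j))$, which we call a hyperbolic ensemble. Its marginals can be prescribed. On every query, its Laplace transform is at most that of independent sampling. On the unit ball of the reproducing kernel Hilbert space of $k$, its $m$-point average has subgaussian error $1/m$, in every dimension. Both bounds hold with the optimal constant one.

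We deduce a central limit theorem at rate $1/m$, and a sampler that attains this rate in near-quadratic time with no logarithmic loss in the error. For regular queries we obtain coresets whose size is nearly linear in $1/\varepsilon$. We begin with earlier work and the definition of the ensembles, then compare them with independent sampling, and end with quantitative results and perspectives.

# Chapter 1. Introduction

## 1.1 Motivations

Let $\mathcal X$ be a set of $n$ data points, repeated values being counted as distinct items. Let $\mathcal F$ be a set of nonzero queries $f:\mathcal X\to\mathbb R_+$, with costs $L(f):=\sum_{x\in\mathcal X}f(x)$. The report of Simon-Onfroy, hereafter *the report*, asks how far repulsion can reduce the number $m$ of points needed to estimate these costs. It puts forward two properties of projective DPPs.

1. **Safety.** On every query, the variance is at most that of multinomial sampling with the same marginals.
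2. **Speed.** On regular queries in dimension $d$, a suitable DPP has variance $\mathcal O(m^{-1-1/d})$.

The report observes that the second property fades as $d$ grows, and explains why its method cannot reach a sample size of order $1/\varepsilon$. Our aim is to reach that order in every dimension while keeping safety intact.

## 1.2 The coreset property

For a list $\mathcal S$ of points and a function $u$, write
$$\Lambda_{\mathcal S}(u):=\sum_{x\in\mathcal S}u(x),\qquad \mu_{\mathcal S}(u):=\Lambda_{\mathcal S}(u)/|\mathcal S|.$$
Fix a positive probability $q$ on $\mathcal X$, write $q(u):=\sum_xq(x)u(x)$, and give a sampled point $x$ the weight $1/(mq(x))$. If $|\mathcal S|=m$, the estimated cost $\hat L_{\mathcal S}$ satisfies
$$\frac{\hat L_{\mathcal S}(f)}{L(f)}=\mu_{\mathcal S}(g_f),\qquad g_f:=\frac{f}{qL(f)},\qquad q(g_f)=1. \tag{1.1}$$

**Definition 1** (Coreset)**.** $\mathcal S$ is an $\varepsilon$-coreset for $f$ if $|\mu_{\mathcal S}(g_f)-1|\le\varepsilon$. It is an $\varepsilon$-coreset for $\mathcal F$ if this holds for all $f\in\mathcal F$.

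A sensitivity bound is a positive function $s\ge\sup_f f/L(f)$. If $S:=\sum_xs(x)$ and $q=s/S$, every $g_f$ takes values in $[0,S]$.

We write $a\lesssim b$ for an inequality up to a constant factor, universal unless stated otherwise. A variable $Y$ is $\sigma$-subgaussian if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. It then satisfies $|Y|\le\sigma\sqrt{2\log(2/\delta)}$ with probability (w.p.) at least $1-\delta$. By Hölder's inequality, subgaussian parameters add under arbitrary sums. Their squares add along a martingale.

## 1.3 State-of-the-art results

**Independent and repulsive sampling.** If the functions $g_f$ have pseudo-dimension $d'$, independent sampling gives a coreset once $m\gtrsim S\varepsilon^{-2}(d'\log S+\log(2/\delta))$ (Braverman et al. 2016). Building on Bardenet and Hardy 2020, Bardenet, Ghosh, Simon-Onfroy, and Tran 2024 proved that DPPs improve the dependence on $\varepsilon$ by essentially a $(1+1/d)$-root. Tran et al. 2026 reach the exponent $1+2\alpha/d$ for $\alpha$-Hölder queries, $\alpha\le1$.

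Rouault, Bardenet, and Maïda 2024 turn to kernel-based Gibbs measures. Their rate remains $m^{-1/2}$. They set as goals the cost and accuracy of kernel thinning, a central limit theorem, and mixing-time bounds.

**Discrepancy methods.** The rate $1/m$ is attainable by vector balancing (Banaszczyk 1998; Bansal et al. 2018), which Karnin and Liberty 2019, Phillips and Tai 2020, and Dwivedi and Mackey 2024 applied to coresets. Among the kernel algorithms compared by Carrell et al. 2025, the near-quadratic ones lose a logarithmic factor in the error, and the optimal one is cubic. Harshaw et al. 2024 bound the covariance of balanced signs by $(\varphi I+(1-\varphi)k)^{-1}$, where $\varphi$ trades safety against balance.

The closest work is Guo, Spielman, and Zhang 2026. They found the first closed-form 1-subgaussian vector balancing distribution, an Ising model. The discovery that a pairwise Gibbs measure can have this property is theirs. They prove polynomial mixing, and conjecture a modified log-Sobolev inequality that would give near-linear mixing.

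## 1.4 Contributions

Our main result, theorem 1, gives optimal balance together with exact safety, for prescribed marginals and any sample size. From it we derive:

- a central limit theorem at rate $1/m$ (theorem 2);
- a sampler with the optimal subgaussian rate and near-quadratic cost (proposition 1 and theorem 3);
- coreset bounds for all queries (theorem 4), including one density coreset valid at every bandwidth.

The algebraic input, lemma 4, is due to Lee, Oh, and Seo 2025, who used it to count graph homomorphisms. It rests on the Lorentzian polynomials of Brändén and Huh 2020. Repeated halving is classical (Matoušek, Welzl, and Wernisch 1993), and our blockwise schedule follows Shetty, Dwivedi, and Mackey 2022.

# Chapter 2. Hyperbolic ensembles

## 2.1 Some intuition

Under a DPP with kernel $K$, two distinct items appear together with probability
$$K_{xx}K_{yy}(1-\tilde K_{xy}),\qquad \tilde K_{xy}:=K_{xy}^2/(K_{xx}K_{yy}).$$
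The report proves safety by writing $\tilde K$ as a constant plus a Gram matrix of diagram vectors. Larger determinants play no role in that argument. This suggests keeping a factor $1-\tilde K_{xy}$ for each pair and discarding the determinant.

Such a product favours balanced samples. Indeed, for vectors $v_1,\dots,v_r$ in the unit ball,
$$\prod_{i<j}(1-\langle v_i,v_j\rangle)\le\exp\Big(\frac r2-\frac12\Big|\sum_iv_i\Big|^2\Big). \tag{2.1}$$

## 2.2 Definition

A kernel $k$ on $\mathcal X$ is *admissible* if it is positive semidefinite and $k(x,x)\le1$ for all $x$. Equivalently, $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a Euclidean unit ball. The reproducing kernel Hilbert space (RKHS) norm is
$$\|h\|_k:=\inf\{|v| : h=\langle v,\phi(\cdot)\rangle\},\qquad\inf\emptyset=\infty.$$
For weights $w:\mathcal X\to(0,\infty)$, put
$$W(x_1,\dots,x_r):=\prod_{i<j}(1-k(x_i,x_j)),$$
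$$Z_r(w):=\sum_{x\in\mathcal X^r}W(x)\prod_iw(x_i),\qquad \Xi(w):=\sum_{r\ge0}\frac{Z_r(w)}{r!}.$$
By eq. (2.1), $\Xi$ is an entire function of $w$.

**Definition 2** (Hyperbolic ensembles)**.** When $Z_m(w)>0$, the *$m$-ensemble* is the law $W(x)\prod_iw(x_i)/Z_m(w)$ on $\mathcal X^m$. The *random-size ensemble* draws $r$ with probability $Z_r(w)/(r!\,\Xi(w))$, then draws from the $r$-ensemble. Either one is *calibrated* if each $x$ appears $mq(x)$ times on average.

Calibration makes the estimated cost unbiased.

**Lemma 1** (Calibration)**.** *Assume either that $k(x,x)<1$ for all $x$, or that $mq<1$ and $k(x,y)<1$ for all $x\ne y$. Then both ensembles can be calibrated.*

*Proof.* Let $N\in\mathbb N^{\mathcal X}$ be the vector of counts. For $w=e^\theta$, its law is proportional to $c_Ne^{\langle\theta,N\rangle}$. Under the first assumption, $c_N>0$ for every count vector of the allowed size. Under the second, this holds for every such vector in $\{0,1\}^{\mathcal X}$.

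In both cases $mq$ lies in the relative interior of the convex hull of the support. Hence $\theta\mapsto\log\sum_Nc_Ne^{\langle\theta,N-mq\rangle}$ is coercive, modulo constants when the size is fixed. Its gradient $\mathbb EN-mq$ vanishes at a minimizer. □

## 2.3 Examples

**Example 1** (linear regression)**.** Represent an observation $x=(y,z)$ by $\psi_x=(y,1,z)$. Change coordinates in the span of these vectors, of dimension $r$, so that $\sum_x\psi_x\psi_x^\top=I_r$. Then $K_{xx'}=\langle\psi_x,\psi_{x'}\rangle$ is a projective DPP kernel. Take $q(x)=K_{xx}/r$ and $k=\tilde K$, so that $\phi(x)=\psi_x\psi_x^\top/|\psi_x|^2$. A squared residual $f(x)=\langle a,\psi_x\rangle^2$ has $g_f=r\langle aa^\top/|a|^2,\phi\rangle$. Thus $\|g_f\|_k\le r$ for every data set and every query.

**Example 2** (squared distances)**.** Let $\mathcal X\subset\mathbb R^d$, $c\in\mathbb R^d$ and $\tau>0$. The stereographic map
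$$\phi_{c,\tau}(x):=\frac{\big(2\tau(x-c),\ \tau^2-|x-c|^2\big)}{\tau^2+|x-c|^2}$$
takes values in the unit sphere, and its kernel satisfies
$$1-k_{c,\tau}(x,y)=\frac{2\tau^2|x-y|^2}{(\tau^2+|x-c|^2)(\tau^2+|y-c|^2)}. \tag{2.2}$$
The denominators can be absorbed in $w$, so the $m$-ensemble has interaction $\prod_{i<j}|x_i-x_j|^2$. For $d=1$ this is a discrete orthogonal polynomial ensemble, a sampler suggested in the conclusion of the report.

## 2.4 Geometric interpretation

The open unit ball is the Klein model of hyperbolic space, in which
$$1-\langle a,b\rangle=\sqrt{(1-|a|^2)(1-|b|^2)}\,\cosh\operatorname{dist}(a,b).$$
Up to one-point factors, the interaction therefore depends only on hyperbolic distances. Moving the origin changes the kernel without changing the family of $m$-ensembles.

**Definition 3.** Two admissible kernels are equivalent, written $k'\sim k$, if $1-k'(x,y)=a(x)a(y)(1-k(x,y))$ for some positive function $a$. We set
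$$\|h\|_*:=\inf\{\|h-c\|_{k'} : k'\sim k,\ c\in\mathbb R\}\le\|h\|_k.$$

The $m$-ensemble of $(k',w)$ is that of $(k,a^{m-1}w)$. By eq. (2.2), all the kernels $k_{c,\tau}$ are equivalent. Reading the last coordinate of $\phi_{c,\tau}$ gives, for the Cauchy kernel,
$$\kappa_{c,\tau}(x):=\frac{\tau^2}{\tau^2+|x-c|^2},\qquad\|\kappa_{c,\tau}\|_*\le\frac12\quad\text{for all }c,\tau. \tag{2.3}$$

## 2.5 Sampling

Calibration is a convex program in general. When exactly half of the points are kept, symmetry solves it explicitly.

**Definition 4** (Halving)**.** Let $U$ be a list of even length. As long as two entries have kernel value $1$, remove the first such pair and keep one of its members by a fair coin. Let $x_1,\dots,x_b$ be the remaining entries, and $k_{ij}:=k(x_i,x_j)$. Keep those indexed by a random set $I$ of size $b/2$, where
$$\mathbb P[I]\propto\prod_{i\in I,\ j\notin I}(1-k_{ij})^{-1/2}. \tag{2.4}$$

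This law is invariant under complementation, so each entry is kept w.p. $1/2$. With $w_i:=\prod_{j\ne i}(1-k_{ij})^{-1/2}$, the right-hand side equals
$$\prod_{\{i,j\}\subseteq I,\ i\neq j}(1-k_{ij})\prod_{i\in I}w_i.$$
Thus $I$ is a $(b/2)$-ensemble on the indices, for the kernel $\hat k$ obtained by raising the diagonal of $(k_{ij})$ to $1$. This operation increases a kernel in the Loewner order and preserves equivalence. It therefore does not increase $\|h\|_*$.

**Definition 5** (Cascade)**.** Let $m=2^J$ with $J\ge1$, and let $B_j$ be the largest power of two not exceeding $\max(1,4^j/J^2)$. Start from a list $\mathcal S_J$ of $m^2$ independent draws from $q$. For $j=J-1,\dots,0$, cut $\mathcal S_{j+1}$ into $B_j$ equal blocks, halve them independently, and concatenate the results into $\mathcal S_j$. Return $\mathcal S:=\mathcal S_0$.

Here $|\mathcal S_j|=2^jm$, and the blocks have even length because $B_j\le2^jm$. Moreover,
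$$\sum_{j<J}B_j4^{-j}\le\frac73,\qquad\sum_{j<J}\sqrt{B_j}\,2^{-j}\le3. \tag{2.5}$$

**Proposition 1** (Cost)**.** *The cascade can be sampled within total variation $\delta$ using $m^2$ draws from $q$, $\mathcal O(m^2\log^3m)$ kernel evaluations, and $\mathcal O(m^2\log^3m\,\log(m/\delta))$ arithmetic operations.*

*Proof.* The generating polynomial of eq. (2.4) is Lorentzian, hence log-concave, by lemma 4 below. Consider the down-up walk, which deletes a uniform element and resamples it conditionally on the others. For a law on $r$-subsets with log-concave generating polynomial, this walk is within total variation $\eta$ of equilibrium after $\mathcal O(r\log(r/\eta))$ steps, from any start in the support (Anari et al. 2021, Theorem 1).

A step costs $\mathcal O(b)$ if one maintains the numbers $w_j\prod_{i\in I\setminus\{j\}}(1-k_{ij})$. A block of length $b$ thus costs $b^2$ kernel evaluations and $\mathcal O(b^2\log(b/\eta))$ operations. At level $j$, the squared block lengths sum to $4^{j+1}m^2/B_j\le8J^2m^2$. There are at most $m^2$ blocks in all, so $\eta=\delta/m^2$ suffices. □

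By Cryan, Guo, and Mousa 2021, this walk also has modified log-Sobolev constant at least $2/b$. The law (2.4) thus satisfies the kind of inequality that Guo et al. 2026 conjecture for theirs. We do not settle their conjecture.

# Chapter 3. Comparison with independent sampling

## 3.1 A limit of negative correlation

An elementary computation shows why we leave the class of DPPs.

**Proposition 2.** *Let $\mathcal X=\{\pm d^{-1/2}\}^d$. Let $\mathcal S$ be a random $m$-subset with uniform inclusion probabilities and pairwise nonpositive correlations. Then*
$$\mathbb E\Big|\sum_{x\in\mathcal S}x\Big|^2\ge m\Big(1-\sqrt{\frac{2\log m}{d}}\Big).$$

*Proof.* Let $p=m/n$. Put $\nu_x(x)=p$, and $\nu_x(y)=p-\mathbb P[y\in\mathcal S\mid x\in\mathcal S]$ for $y\ne x$. Then $\nu_x$ is a probability bounded by $p$. Since $\sum_yy=0$, the left-hand side equals $\sum_xp\,(1-\sum_y\nu_x(y)\langle x,y\rangle)$. By Jensen's inequality,
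$$\exp\Big(\lambda\sum_y\nu_x(y)\langle x,y\rangle\Big)\le\frac mn\sum_ye^{\lambda\langle x,y\rangle}\le me^{\lambda^2/(2d)}.$$
Optimizing over $\lambda>0$ concludes. □

Multinomial sampling gives the value $m$. So when $d\gg\log m$, no projective DPP or $m$-DPP with these marginals gains even a constant factor on linear queries. For the $m$-ensemble with $k(x,y)=\langle x,y\rangle$ and constant weights, the next theorem bounds the same quantity by $d$.

## 3.2 The comparison theorem

**Theorem 1.** *Let $k$ be admissible and $w$ positive. The following hold for all $u,h:\mathcal X\to\mathbb R$.*

*(i) If $\mathcal S$ is the $m$-ensemble and $q$ is the law of one of its points, then*
$$\mathbb E\,e^{\Lambda_{\mathcal S}(u)}\le q(e^u)^m, \tag{3.1}$$
$$\mathbb E\,e^{\Lambda_{\mathcal S}(h)-mq(h)}\le e^{\|h\|_*^2/2}. \tag{3.2}$$

*(ii) If $\mathcal S$ is the random-size ensemble and $\pi(x)$ is the expected multiplicity of $x$, then*
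$$\log\mathbb E\,e^{\Lambda_{\mathcal S}(u+h)-\pi(u+h)}\le\pi(e^u-1-u)+\tfrac12\|h\|_k^2. \tag{3.3}$$

The proof is postponed to section 4.5. The right-hand side of eq. (3.1) is exactly the multinomial Laplace transform. Hence the bounds of Chernoff, Hoeffding and Bernstein hold for the $m$-ensemble with unchanged constants.

## 3.3 Variance arguments

**Corollary 1** (Variance comparison)**.** *For the $m$-ensemble,*
$$\mathbb V\mathrm{ar}[\Lambda_{\mathcal S}(u)]\le m\,\mathbb V\mathrm{ar}_q[u], \tag{3.4}$$
$$\mathbb V\mathrm{ar}[\Lambda_{\mathcal S}(h)]\le\|h\|_*^2. \tag{3.5}$$
*For the random-size ensemble, with count vector $N$ and $\Pi:=\operatorname{diag}(\pi)$,*
$$\mathbb C\mathrm{ov}[N]\preceq(\Pi^{-1}+k)^{-1}. \tag{3.6}$$

*Proof.* Multiply $u$ and $h$ by $\lambda$ in theorem 1, and compare second-order terms at $\lambda=0$. This gives eqs. (3.4) and (3.5). In case (ii) it gives $\mathbb V\mathrm{ar}[\Lambda_{\mathcal S}(u+h)]\le\pi(u^2)+\|h\|_k^2$. Given $g$, take $a=(\Pi^{-1}+k)^{-1}g$, $u=\Pi^{-1}a$ and $h=ka$. Then $u+h=g$, and the bound equals $g^\top(\Pi^{-1}+k)^{-1}g$. □

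Independent Poisson sampling has covariance $\Pi$. In eq. (3.6), the whole kernel is added to its inverse and nothing is taken away, so no trade-off parameter appears.

These bounds are sharp in three senses.

- **The constant in eq. (3.4).** For uniform $q$, any $m$-point sampler with these marginals has $\sum_x\mathbb V\mathrm{ar}[N_x]\ge m(1-m/n)$, because $N_x^2\ge N_x$. The multinomial value is $m(1-1/n)$, and the ratio tends to one as $n\to\infty$.
- **The constant in eq. (3.5).** Take $\mathcal X=\{\pm1\}$, $q$ uniform, $k(x,y)=(1-\eta)xy$ and $h(x)=x$, so that $\|h\|_k^2=1/(1-\eta)$. For odd $m$, $\Lambda_{\mathcal S}(h)$ is an odd integer. Any unbiased sampler therefore has variance at least one.
- **The rate $1/m$, even with arbitrary weights.** Take $n=2m$, $q$ uniform and $k=I$. Some point is missed w.p. at least $1/2$. Its indicator, of norm one, is then estimated with error $1/(2m)$.

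Safety also forces the form of the interaction.

**Proposition 3.** *Let $\Phi$ be a positive symmetric function on $\mathcal X^2$. The laws proportional to $\prod_{i<j}\Phi(x_i,x_j)\prod_iw(x_i)$ satisfy eq. (3.4) for all $m$ and $w$ if and only if they are hyperbolic ensembles.*

*Proof.* One direction is corollary 1. For the other, take $m=2$ and $w=1$. Let $p$ be the joint law, $q$ its marginal, and $k(x,y):=1-p(x,y)/(q(x)q(y))$. By eq. (3.4),
$$\sum_{x,y}q(x)u(x)\,k(x,y)\,q(y)u(y)=-\mathbb C\mathrm{ov}[u(x_1),u(x_2)]\ge0.$$
So $k$ is admissible, and $\Phi(x,y)\propto q(x)q(y)(1-k(x,y))$. □

# Chapter 4. Improving concentration with hyperbolic ensembles

## 4.1 Asymptotic variance

Let $\Omega\subset\mathbb R^d$ be compact and convex. Let $k$ be a positive semidefinite kernel on $\Omega$ with $\sup_xk(x,x)<1$. Powers of $k$ are taken pointwise. By the Schur product theorem,
$$G:=-\log(1-k)=\sum_{p\ge1}k^p/p\succeq k.$$
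We make two assumptions.

1. $G\preceq Ck$ for some $C\ge1$.
2. $k(x,x)-2k(x,y)+k(y,y)=o(|x-y|)$, uniformly as $|x-y|\to0$.

By the first, $k$ and $G$ have the same RKHS $H$, and $\|\cdot\|_k^2\le C\|\cdot\|_G^2$.

Both assumptions hold for the Sobolev kernel $k(x,y)=\beta\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^{-2\alpha}\cos\langle\omega,x-y\rangle$, when $\alpha>(d+1)/2$ and $\beta$ is small. Indeed, when two frequencies sum to $\omega$, one of them has length at least $|\omega|/2$. This gives $k^2\preceq C_{\alpha,d}\,\beta k$, and assumption 1 follows by iteration. Assumption 2 follows by dominated convergence, since $\sum_\omega(1+|\omega|)^{1-2\alpha}<\infty$.

**Theorem 2** (Central limit theorem)**.** *Let $q_m$ be finitely supported probabilities that converge weakly to a probability with support $\Omega$. Let $\mathcal S$ be the $m$-ensemble calibrated to $q_m$. Then for every $h\in H$,*
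$$m\big(\mu_{\mathcal S}(h)-q_m(h)\big)\xrightarrow[m\to\infty]{\text{law}}\mathcal N\Big(0,\ \min_{c\in\mathbb R}\|h-c\|_G^2\Big).$$

*Proof.* Equip $H$ with $\|\cdot\|_G$ and write $G_x:=G(x,\cdot)$. The map $x\mapsto G_x$ is continuous, so $H$ is separable. Let $H_0$ be the closed span of the differences $G_x-G_y$. Its orthogonal complement consists of the constant functions in $H$. It therefore suffices to treat $h\in H_0$.

**Compactness.** Fix $x_0\in\Omega$ and let $w_m$ be the calibrated weights. Let $\mathcal S'$ be the $(m-1)$-ensemble with weights $w_me^{-G_{x_0}}$, and define
$$\Psi_m(\xi):=\log\mathbb E\,e^{\Lambda_{\mathcal S'}(\xi)-\mathbb E\Lambda_{\mathcal S'}(\xi)},\qquad\xi\in H.$$
A second derivative of $\Psi_m$ is a variance under another $(m-1)$-ensemble. So eq. (3.5) gives
$$0\le\frac{d^2}{dt^2}\Psi_m(\xi+t\gamma)\le C\|\gamma\|_G^2,\qquad0\le\Psi_m(\xi)\le\frac C2\|\xi\|_G^2. \tag{4.1}$$
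The $\Psi_m$ are thus uniformly Lipschitz on bounded sets. From any subsequence we extract one along which $\Psi_m\to\Psi$, uniformly on compact sets.

**A functional equation.** Put $\gamma_x:=G_{x_0}-G_x$. Given that the first point of $\mathcal S$ is $x$, the others follow the law of $\mathcal S'$ tilted by $e^{\Lambda_{\mathcal S'}(\gamma_x)}$. Fix $\xi\in H$ and let $Y:=e^{\Lambda_{\mathcal S}(\xi)-mq_m(\xi)}$. Then
$$F_m(x):=\mathbb E[Y\mid x_1=x]=e^{b_m(\xi)+e_m(x)}, \tag{4.2}$$
where
$$e_m(x):=\xi(x)+\Psi_m(\xi+\gamma_x)-\Psi_m(\gamma_x),\qquad b_m(\xi):=\mathbb E\Lambda_{\mathcal S'}(\xi)-mq_m(\xi).$$
The functions $e_m$ converge uniformly on $\Omega$ to a continuous limit. Since $1\le\mathbb EY\le e^{C\|\xi\|_G^2/2}$, the sequence $b_m(\xi)$ is bounded.

By exchangeability, Cauchy–Schwarz and eq. (3.4),
$$\mathbb V\mathrm{ar}_{q_m}[F_m]=\mathbb C\mathrm{ov}[\mu_{\mathcal S}(F_m),Y]\le\sqrt{\mathbb V\mathrm{ar}_{q_m}[F_m]\,\mathbb V\mathrm{ar}[Y]/m}.$$
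As $\mathbb V\mathrm{ar}[Y]$ is bounded by eq. (3.2), we get $\mathbb V\mathrm{ar}_{q_m}[F_m]\to0$. The limit of $q_m$ has full support, so the limit of $e_m$ is constant. Comparing its values at $x$ and $x_0$ gives
$$\Psi(\xi+\gamma_x)=\Psi(\xi)+\Psi(\gamma_x)+\langle\xi,\gamma_x\rangle_G.$$

**Solving the equation.** Let $\psi:=\Psi-\frac12\|\cdot\|_G^2$. The vectors $\gamma$ such that $\psi(\cdot+\gamma)=\psi+\psi(\gamma)$ form a group, which contains every $G_x-G_y$. For $\gamma$ in this group and any $\xi$, the function
$$\theta(t):=\psi(\xi+t\gamma)-\psi(\xi)-t\psi(\gamma)$$
vanishes at the integers. By eq. (4.1), its distributional second derivative is bounded in absolute value by $C\|\gamma\|_G^2$. Hence $|\theta|\le C\|\gamma\|_G^2/8$.

Now take $\gamma=G_x-G_y$ and cut the segment $[x,y]$ into $r$ equal parts. By assumptions 1 and 2, this writes $\gamma$ as a sum of $r$ group elements, each of squared norm $o(1/r)$. Applying the last bound to each of them in turn gives $|\theta|\le r\cdot o(1/r)$, so $\theta=0$. Since $\psi(t\gamma)=\mathcal O(t^2)$, we also get $\psi(\gamma)=0$. Thus $\psi$ is invariant under translation by every real multiple of $G_x-G_y$. By continuity it vanishes on $H_0$.

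**Conclusion.** Let $h\in H_0$, and extract further so that $b_m(h)+h(x_0)$ tends to some $b$. Since $b_m$ is linear, averaging eq. (4.2) with $\xi=th$ gives
$$\log\mathbb E\,e^{t(\Lambda_{\mathcal S}(h)-mq_m(h))}\to tb+\tfrac12t^2\|h\|_G^2\qquad\text{for all }t\in\mathbb R.$$
The limit is nonnegative by Jensen's inequality, so $b=0$. It therefore does not depend on the subsequence, and convergence of Laplace transforms gives the result. □

## 4.2 Regularity assumptions

We return to a fixed data set. A query need not lie in the RKHS to benefit from repulsion. Its regularity enters through
$$\rho_m(g):=\inf_h\Big(\frac{\|h\|_*}{m}+\frac{\|g-h\|_\infty}{\sqrt m}\Big).$$
By corollary 1, the standard deviation of $\mu_{\mathcal S}(g)$ under an $m$-ensemble is at most $\rho_m(g)$.

**Lemma 2** (Hölder queries)**.** *Let $\mathcal X\subset[-1,1]^d$. There is an admissible kernel, depending only on $m$ and $d$, with the following property. Let $\alpha>0$, $\alpha\ne d/2$. If $g$ extends to a $2\pi$-periodic function whose Hölder norm of order $\alpha$ is at most $\ell$, then*
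$$\rho_m(g)\le C_{\alpha,d}\,\ell\,\big(m^{-1/2-\alpha/d}+m^{-1}\big).$$

*Proof.* Constants here depend on $\alpha$ and $d$. Let $T$ be the least integer with $2^{Td}\ge m$. Let $k_t(x,y)$ be the average of $\cos\langle\omega,x-y\rangle$ over $\omega\in\mathbb Z^d$ with $|\omega|_\infty\le2^t$. Take
$$k:=\sum_{t=0}^Tc_tk_t,\qquad c_t:=\tfrac14\big((1+t)^{-2}+(1+T-t)^{-2}\big),$$
and note that $\sum_tc_t<1$. By Parseval's identity, a trigonometric polynomial $p$ with frequencies $|\omega|_\infty\le2^t$ satisfies $\|p\|_k\lesssim c_t^{-1/2}2^{td/2}\|p\|_\infty$, the supremum being over the torus.

Jackson's theorem provides such polynomials $p_t$ with $\|g-p_t\|_\infty\lesssim\ell2^{-t\alpha}$. Take $h=p_T$. Telescoping gives
$$\|h\|_k\lesssim\ell\sum_{t\le T}c_t^{-1/2}2^{t(d/2-\alpha)}\lesssim\ell\max(1,m^{1/2-\alpha/d}),$$
while $\|g-h\|_\infty\lesssim\ell m^{-\alpha/d}$. □

For every $\alpha<d/2$ at once, this matches the lower bound of Bakhvalov 1959 for randomized integration. No assumption is made on the distribution of the data.

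## 4.3 Concentration for fixed query

**Lemma 3** (One halving)**.** *Let $U'$ be a halving of $U$, and $D:=\Lambda_{U'}-\frac12\Lambda_U$. Then $D(h)$ is $\|h\|_*$-subgaussian. Moreover, $D(u)$ is $\sqrt{\Lambda_U(u^2)}$-subgaussian, with variance at most $\frac12\Lambda_U(u^2)$.*

*Proof.* Suppose first that no pair is removed. The first claim is eq. (3.2). For any weights on the indices, each index appears at most once, so eq. (3.4) gives
$$\mathbb V\mathrm{ar}[\Lambda_{U'}(u)]\le\mathbb E\Lambda_{U'}(u^2)\le\Lambda_U(u^2).$$
This bounds the second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda D(u)}$ everywhere. For the weights of eq. (2.4), the middle term equals $\frac12\Lambda_U(u^2)$.

A removed pair $\{x,y\}$ adds an independent term $\pm(u(x)-u(y))/2$, whose square is at most $(u(x)^2+u(y)^2)/2$. It adds nothing to $D(h)$ when $\|h\|_*<\infty$. Indeed $k'(x,y)=1$ for every $k'\sim k$, which forces $h(x)=h(y)$. □

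**Theorem 3** (Fixed query)**.** *Let $\varepsilon,\delta\in\,]0,1]$ and $f\in\mathcal F$.*

*(i) For the calibrated $m$-ensemble,*
$$m\ge\frac{\|g_f\|_*}{\varepsilon}\sqrt{2\log\frac2\delta}\implies\mathcal S\text{ is an }\varepsilon\text{-coreset for }f\text{ w.p. at least }1-\delta.$$

*(ii) The cascade is unbiased. It satisfies $\mathbb V\mathrm{ar}[\mu_{\mathcal S}(u)]\le2\,\mathbb V\mathrm{ar}_q[u]/m$ for every $u$, and $\mu_{\mathcal S}(h)-q(h)$ is $(2\|h\|_*/m)$-subgaussian for every $h$.*

*Proof.* Part (i) follows from eqs. (1.1) and (3.2). For (ii), put $\Delta_J:=\mu_{\mathcal S_J}-q$, and $\Delta_j:=\mu_{\mathcal S_j}-\mu_{\mathcal S_{j+1}}$ for $j<J$. These are martingale differences with sum $\mu_{\mathcal S}-q$. Conditionally on $\mathcal S_{j+1}$, the quantity $2^jm\Delta_j$ is a sum of $B_j$ independent terms as in lemma 3.

For $u$ centered under $q$, this gives $\mathbb E\Delta_j(u)^2\le q(u^2)/(2^jm)$. The same holds for $j=J$ by independence, and summing over $j$ gives the variance bound.

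For $j<J$, $\Delta_j(h)$ is conditionally subgaussian with squared parameter $B_j4^{-j}\|h\|_*^2/m^2$. The oscillation of $h$ is at most $2\|h\|_*$, so Hoeffding's lemma gives the squared parameter $\|h\|_*^2/m^2$ for $j=J$. By eq. (2.5), the total is at most $\frac{10}3\|h\|_*^2/m^2$. □

## 4.4 Extension to all queries

The report passes from one query to all queries through its Conjecture 1, a union bound over a cover that depends on the sample. That conjecture fails as stated. For one uniform draw, indicators of singletons and $\varepsilon=1/2$, it would give $1-1/n\le6/n$.

The cascade avoids the difficulty. Each halving remains concentrated conditionally on the list being halved, so the cover may depend on that list.

**Theorem 4** (All queries)**.** *Let $\mathcal G\subseteq[0,S]^{\mathcal X}$ have pseudo-dimension at most $d'$, with $d'\ge1$. Let $\mathcal S$ be the output of the cascade, $\delta\in\,]0,1]$, and $A:=d'\log m+\log(2/\delta)$. Then w.p. at least $1-\delta$,*
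$$\sup_{g\in\mathcal G}|\mu_{\mathcal S}(g)-q(g)|\lesssim\sqrt A\Big(\sup_{g\in\mathcal G}\rho_m(g)+\frac Sm\Big). \tag{4.3}$$
*If $q(g)\le1$ for all $g\in\mathcal G$, then on the same event*
$$\sup_{g\in\mathcal G}|\mu_{\mathcal S}(g)-q(g)|\lesssim\sqrt{\frac{SA}m}+\frac{SA}m. \tag{4.4}$$

*Proof.* We use two classical facts.

- For $r$ independent draws, the uniform error over $\mathcal G$ is $\lesssim S\sqrt{(d'+\log(2/\delta))/r}$ w.p. at least $1-\delta/2$ (Li, Long, and Srinivasan 2001).
- For any probability $\mu$ and any $0<\eta\le S$, $\mathcal G$ contains an $\eta$-cover in $L^1(\mu)$ of size at most $e(d'+1)(2eS/\eta)^{d'}$ (Haussler 1995).

The first gives $\sup_g|\Delta_J(g)|\lesssim S\sqrt A/m$.

For $j<J$, condition on $\mathcal S_{j+1}$ and take a cover $\mathcal G_j$ in $L^1(\mu_{\mathcal S_{j+1}})$ with $\eta=S/m^2$. As measures, $|\Delta_j|\le\mu_{\mathcal S_{j+1}}$. So replacing $g$ by its approximation in $\mathcal G_j$ changes $\Delta_j(g)$ by at most $\eta$. Over all levels, these changes sum to at most $S/m$.

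By lemma 3, $\Delta_j(g)$ is conditionally subgaussian with parameter
$$\sigma_j(g):=\frac1{2^jm}\inf_h\Big(\sqrt{B_j}\,\|h\|_*+\sqrt{\Lambda_{\mathcal S_{j+1}}((g-h)^2)}\Big).$$
Since $\log(4J|\mathcal G_j|/\delta)\lesssim A$, a conditional union bound shows that, w.p. at least $1-\delta/2$,
$$|\Delta_j(g)|\lesssim\sqrt A\,\sigma_j(g)\qquad\text{for all }j<J\text{ and }g\in\mathcal G_j.$$
Now $\sigma_j(g)\le(\sqrt{B_j}\,2^{-j}+2^{(1-j)/2})\rho_m(g)$. Summing with eq. (2.5) proves eq. (4.3).

For eq. (4.4), let $\mathcal E:=\max_j\sup_g|\mu_{\mathcal S_j}(g)-q(g)|$. Taking $h=0$ and using $g^2\le Sg$ gives $\sigma_j(g)^2\le2S(1+\mathcal E)/(2^jm)$. Hence
$$\mathcal E\lesssim S\sqrt A/m+\sqrt{SA(1+\mathcal E)/m}.$$
Solving for $\mathcal E$ proves the claim. □

**Corollary 2** (Coreset sizes)**.** *Take $q=s/S$, $\mathcal G=\{g_f: f\in\mathcal F\}$ and $\varepsilon\in\,]0,1]$. The cascade is an $\varepsilon$-coreset for $\mathcal F$ w.p. at least $1-\delta$ in each of the following cases.*

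1. *$m\gtrsim SA/\varepsilon^2$, for any admissible kernel and with no regularity assumption.*
2. *$m\gtrsim(R+S)\sqrt A/\varepsilon$, if $\|g_f\|_*\le R$ for all $f$.*
3. *$m\ge C_{\alpha,d}\,(\ell^2A/\varepsilon^2)^{1/(1+2\alpha/d)}$, if the kernel and all the $g_f$ are as in lemma 2, with $\alpha<d/2$.*

*Proof.* Case 1 follows from eq. (4.4), and case 2 from eq. (4.3). For case 3, apply eq. (4.3) with the range $[0,\ell]$, and use lemma 2. □

Case 1 is the independent sampling bound, with $\log m$ in place of $\log S$. For Lipschitz queries and $d\ge3$, case 3 improves the $(1+1/d)$-root sought in the report to a $(1+2/d)$-root. Case 2 gives a square root in every dimension.

**Corollary 3** (All bandwidths)**.** *For any $\mathcal X\subset\mathbb R^d$, the cascade with the kernel of example 2 satisfies, w.p. at least $1-\delta$,*
$$\sup_{c\in\mathbb R^d,\ \tau>0}|\mu_{\mathcal S}(\kappa_{c,\tau})-q(\kappa_{c,\tau})|\lesssim\frac{\sqrt{d\log m+\log(2/\delta)}}m.$$

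*Proof.* The functions $1/\kappa_{c,\tau}$ lie in a vector space of dimension $d+2$, so the class has pseudo-dimension at most $d+2$. Apply eqs. (2.3) and (4.3) with $S=1$. □

This is the rate that Phillips and Tai 2020 obtain for a single bandwidth. It does not follow from a subgaussian bound for one fixed kernel. Indeed, on the data $x_i=\lambda^i$ with $\lambda\to\infty$, the functions $\kappa_{0,\tau}$ approach the indicators of all initial segments. For any admissible kernel, one of these has RKHS norm $\gtrsim\log n$ (Kwapień and Pełczyński 1970).

## 4.5 Proof of theorem 1

The idea is to enlarge the data set by auxiliary points near the origin of the feature space. Such a point interacts with the sample through a linear statistic. Convexity properties of the enlarged partition function then bound that statistic.

For an admissible kernel on a finite set $\mathcal Y$, and for $a_1,\dots,a_r\in\mathbb R_+^{\mathcal Y}$, put
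$$V_r(a_1,\dots,a_r):=\sum_{y\in\mathcal Y^r}W(y)\prod_ia_i(y_i),$$
so that $Z_r(w)=V_r(w,\dots,w)$.

**Lemma 4** (Lee et al. 2025, Theorem 3.1 and eq. (4.1))**.** *For $r\ge2$, the polynomial $Z_r$ is Lorentzian. In particular it is log-concave on $\mathbb R_+^{\mathcal Y}$, and*
$$V_r(a,b,w,\dots,w)^2\ge V_r(a,a,w,\dots,w)\,V_r(b,b,w,\dots,w) \tag{4.5}$$
*for all $a,b,w\in\mathbb R_+^{\mathcal Y}$.*

*Proof.* We recall the short argument. Suppose first that $k(y,y)<1$ for all $y$. Then every monomial of degree $r$ has a positive coefficient in $Z_r$. The Hessian of $\partial_{y_3}\cdots\partial_{y_r}Z_r$ is a positive multiple of the matrix
$$\Big(t(y)\,(1-k(y,y'))\,t(y')\Big)_{y,y'},\qquad t(y):=\prod_{i\ge3}(1-k(y,y_i)).$$
This is a rank-one matrix minus a positive semidefinite one, so it has at most one positive eigenvalue. These two properties imply that $Z_r$ is Lorentzian (Brändén and Huh 2020, Theorem 2.25).

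Lorentzian polynomials form a closed set, so the general case follows from $(1-\eta)k$ as $\eta\to0$. Log-concavity and eq. (4.5) are Theorem 2.30 and Proposition 4.5 of the same paper. □

*Proof of eq. (3.1).* Log-concavity of $Z_m$, which is trivial for $m=1$, gives the tangent inequality
$$\log\mathbb Ee^{\Lambda_{\mathcal S}(u)}=\log\frac{Z_m(e^uw)}{Z_m(w)}\le\sum_x(e^{u(x)}-1)\,w(x)\,\partial_x\log Z_m(w)=m\big(q(e^u)-1\big).$$
Apply it to $u-\log q(e^u)$. □

*Proof of eq. (3.2).* Let $h=\langle v,\phi\rangle$. Add to $\mathcal X$ two points $o$ and $z$, with $\phi(o)=0$ and $\phi(z)=-tv$ for small $t>0$. The enlarged kernel is admissible. Write $\delta_o,\delta_z$ for the unit masses at these points, and put $\chi:=\prod_{x\in\mathcal S}(1+th(x))$. Then
$$\begin{aligned}
V_{m+2}(\delta_o,\delta_o,w,\dots,w)&=Z_m(w),\\
V_{m+2}(\delta_z,\delta_o,w,\dots,w)&=Z_m(w)\,\mathbb E\chi,\\
V_{m+2}(\delta_z,\delta_z,w,\dots,w)&=Z_m(w)\,(1-t^2|v|^2)\,\mathbb E\chi^2.
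\end{aligned}$$
So eq. (4.5) reads $\mathbb V\mathrm{ar}[\chi]\le t^2|v|^2\,\mathbb E\chi^2$. Since $\chi=1+t\Lambda_{\mathcal S}(h)+\mathcal O(t^2)$, dividing by $t^2$ and letting $t\to0$ gives
$$\mathbb V\mathrm{ar}[\Lambda_{\mathcal S}(h)]\le|v|^2.$$
This holds for all weights, in particular for $e^{\lambda h}w$. The second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda\Lambda_{\mathcal S}(h)}$ is therefore at most $|v|^2$ everywhere. Integrating twice gives eq. (3.2) with $\|h\|_k$ in place of $\|h\|_*$.

Finally, the left-hand side of eq. (3.2) is unchanged when a constant is added to $h$, and $\mathcal S$ is an $m$-ensemble for every $k'\sim k$. Taking the infimum gives $\|h\|_*$. □

*Proof of eq. (3.3).* We first show that $\Xi$ is log-concave on any finite set with an admissible kernel. A point $o$ with $\phi(o)=0$ interacts with nothing, so by dominated convergence
$$Z_r(\delta_o+w/r)=\sum_{j\le r}\binom rjr^{-j}Z_j(w)\xrightarrow[r\to\infty]{}\Xi(w).$$
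Each left-hand side is log-concave in $w$ by lemma 4, and hence so is $\Xi$.

Let $h=\langle v,\phi\rangle$ and $T>|v|$. Add points $o$ and $z$ with $\phi(o)=0$ and $\phi(z)=-v/T$. We compare the weights
$$w_0:=w+T\delta_o,\qquad w_1:=e^uw+T\delta_z.$$
Put $\chi:=\prod_{x\in\mathcal S}(1+h(x)/T)$. We have $\Xi(w_0)=e^T\Xi(w)$, and the derivatives at $w_0$ are
$$w(x)\,\partial_x\log\Xi=\pi(x),\qquad\partial_o\log\Xi=1,\qquad\partial_z\log\Xi=\mathbb E\chi.$$
The tangent inequality at $w_0$ is therefore
$$\log\frac{\Xi(w_1)}{e^T\Xi(w)}\le\pi(e^u-1)+T(\mathbb E\chi-1). \tag{4.6}$$
Since $\mathbb E\chi=\Xi((1+h/T)w)/\Xi(w)$, the last term tends to $\pi(h)$ as $T\to\infty$.

To treat the left-hand side, sum over the number of copies of $z$. If $P$ is a Poisson variable of mean $T$, independent of $\mathcal S$, then
$$\frac{\Xi(w_1)}{e^T\Xi(w)}=\mathbb E\Big[e^{\Lambda_{\mathcal S}(u)}\,\chi^P\,\big(1-|v|^2/T^2\big)^{P(P-1)/2}\Big].$$
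Realize $P$ as a Poisson process at time $T$, so that $P/T\to1$ almost surely. The integrand is nonnegative and tends to $e^{\Lambda_{\mathcal S}(u+h)-|v|^2/2}$. Fatou's lemma and eq. (4.6) give
$$\log\mathbb Ee^{\Lambda_{\mathcal S}(u+h)}-\tfrac12|v|^2\le\pi(e^u-1)+\pi(h).$$
Minimizing over $v$ proves eq. (3.3). □

# Chapter 5. Conclusion and perspectives

One repulsive point process can be as safe as independent sampling on every query, and optimally balanced on a whole RKHS. The dimension disappears from the exponent, and the error obeys a central limit theorem whose variance depends on the limiting data distribution only through its support. Among families of pairwise Gibbs samplers with positive interaction, hyperbolic ensembles are the only safe ones.

Some limitations remain. First, the exact constants and theorem 2 concern calibrated ensembles, whose weights solve a convex program. The fast cascade needs no calibration, but its bounds in theorem 3 lose a factor of two. It would be useful to obtain the exact constants in near-quadratic time.

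Second, theorem 4 carries a factor $\log m$ inside $A$, which chaining may remove for specific classes. Third, we proved the additive form of eq. (3.6) only for random size. For fixed size, the two-point example of section 3.3 shows that a factor of at least $1+1/m$ is needed for odd $m$, and we do not know whether it suffices.

# Bibliography

Simon-Onfroy Hugo. *Improving sample complexity of coresets with determinantal point processes*. Master MVA internship report, supervised by R. Bardenet and S. Ghosh.

Guo Heng, Spielman Daniel A., and Zhang Xinyuan (2026). *Subgaussian Vector Balancing by an Ising Model*. arXiv:2610.18639.

Tran Hoang-Son, Gupta Pranav, Bardenet Rémi, and Ghosh Subhroshekhar (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.

Carrell Annabelle Michael, Gong Albert, Shetty Abhishek, Dwivedi Raaz, and Mackey Lester (2025). "Low-Rank Thinning". In: *ICML*. arXiv:2502.12063.

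Lee Joonkyung, Oh Jaeseong, and Seo Jaehyeon (2025). *Counting homomorphisms in antiferromagnetic graphs via Lorentzian polynomials*. arXiv:2506.13659.

Bardenet Rémi, Ghosh Subhroshekhar, Simon-Onfroy Hugo, and Tran Hoang-Son (2024). *Small coresets via negative dependence: DPPs, linear statistics, and concentration*. arXiv:2411.00611.

Dwivedi Raaz and Mackey Lester (2024). "Kernel Thinning". In: *Journal of Machine Learning Research* 25.

Harshaw Christopher, Sävje Fredrik, Spielman Daniel A., and Zhang Peng (2024). "Balancing covariates in randomized experiments with the Gram–Schmidt walk design". In: *Journal of the American Statistical Association* 119.

Rouault Martin, Bardenet Rémi, and Maïda Mylène (2024). *Monte Carlo with kernel-based Gibbs measures: Guarantees for probabilistic herding*. arXiv:2402.11736.

Shetty Abhishek, Dwivedi Raaz, and Mackey Lester (2022). "Distribution Compression in Near-linear Time". In: *ICLR*.

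Anari Nima, Liu Kuikui, Oveis Gharan Shayan, Vinzant Cynthia, and Vuong Thuy-Duong (2021). "Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests". In: *STOC*.

Cryan Mary, Guo Heng, and Mousa Giorgos (2021). "Modified log-Sobolev inequalities for strongly log-concave distributions". In: *Annals of Probability* 49.

Bardenet Rémi and Hardy Adrien (2020). "Monte Carlo with Determinantal Point Processes". In: *Annals of Applied Probability* 30.

Brändén Petter and Huh June (2020). "Lorentzian polynomials". In: *Annals of Mathematics* 192.

Phillips Jeff M. and Tai Wai Ming (2020). "Near-optimal coresets of kernel density estimates". In: *Discrete & Computational Geometry* 63.

Karnin Zohar and Liberty Edo (2019). "Discrepancy, coresets, and sketches in machine learning". In: *COLT*.

Bansal Nikhil, Dadush Daniel, Garg Shashwat, and Lovett Shachar (2018). "The Gram–Schmidt walk: a cure for the Banaszczyk blues". In: *STOC*.

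Braverman Vladimir, Feldman Dan, Lang Harry, Statman Adiel, and Zhou Samson (2016). *New Frameworks for Offline and Streaming Coreset Constructions*. arXiv:1612.00889.

Li Yi, Long Philip M., and Srinivasan Aravind (2001). "Improved Bounds on the Sample Complexity of Learning". In: *Journal of Computer and System Sciences* 62.

Banaszczyk Wojciech (1998). "Balancing vectors and Gaussian measures of n-dimensional convex bodies". In: *Random Structures & Algorithms* 12.

Haussler David (1995). "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension". In: *Journal of Combinatorial Theory, Series A* 69.

Matoušek Jiří, Welzl Emo, and Wernisch Lorenz (1993). "Discrepancy and approximations for bounded VC-dimension". In: *Combinatorica* 13.

Kwapień Stanisław and Pełczyński Aleksander (1970). "The main triangle projection in matrix spaces and its applications". In: *Studia Mathematica* 34.

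Bakhvalov Nikolai S. (1959). "On the approximate calculation of multiple integrals". English translation in: *Journal of Complexity* 31 (2015).
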